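# The Value of an Observation Lag in a Principal-Agent Model for Renewable Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the two-firm contract of Aïd, Kemper and Touzi can be improved when each firm sees its rival's production with a lag $\tau$. Utilities are exponential, payments are unrestricted, volatilities are bounded below, investment rates are capped at $A$, and the regulator selects the equilibrium. Suppose that the congestion cost is nonzero and that the cap exceeds the second-best investment rates. Then every positive lag makes their contract strictly suboptimal, and without a cap the regulator's value is the first best. When $\tau\to0$, $A\to\infty$ and $A\tau\to\lambda$, we compute the limit of this value. It equals the second best exactly when $\lambda$ is at most an explicit threshold $\lambda_c$. For $0<\lambda<\lambda_c$ the gain is exponentially small in $1/\tau$, and its exact exponent is given by the rate function of a short-maturity Asian option. The upper bounds cover all contracts and all pure Nash equilibria.

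*JEL classification:* C72, D86, Q28.

*Keywords:* Moral Hazard, Multiple Agents, Delayed Information, Congestion, Volatility Control, Large Deviations.

## 1 Introduction

This paper concerns what regulated energy producers know about each other. Aïd, Kemper and Touzi (2023), AKT below, study a regulator who contracts with an emissive firm and a renewable firm. Each firm controls the drift and the volatility of its production, and a congestion term $\epsilon$ links their investment costs. AKT compute the best contract of the form introduced by Sannikov (2008) and Cvitanić, Possamaï and Touzi (2018), and leave open whether other contracts do better. We write $v^{\rm sb}$ for the regulator's certainty equivalent under their contract.

In that model each firm watches its rival in real time. The contract makes no use of this, since it induces deterministic efforts. One would therefore expect a short reporting lag to be immaterial. We show that it is not, and we measure its value by matching constructions and upper bounds. Each firm still sees its own production at once. Strategies remain pure, and contracts remain public functions of production. We keep exponential utilities and unlimited liability, bound volatilities below, and let the regulator select the equilibrium.

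Assume $\epsilon\ne0$. With uncapped investment rates, the regulator's value is $v^{\rm sb}$ at lag zero and jumps to the first best at every positive lag. With a large cap $A$ and a short lag $\tau$, the relevant quantity is $\lambda=A\tau$, the capacity that a firm can build before its rival notices. The limiting value solves the AKT problem with the incentive constraint replaced by an absolute-value penalty, of weight proportional to $1/\lambda$. A heavy enough penalty enforces the constraint exactly, which produces the threshold $\lambda_c$. For $0<\lambda<\lambda_c$ the best possible gain is $\exp(-(\mathcal J(\lambda)+o(1))/\tau)$, with $\mathcal J$ explicit.

The gain comes from congestion. A firm weighs each state by its probability times marginal utility. The regulator asks firm $j$ to invest or disinvest very fast, for a time $\tau$, after a very unlikely shock to its production. She fines firm $i$ on the same event. Because of the lag, firm $i$ cannot tell whether the event has occurred. Because of the fine, it gives the event a weight far above its probability. Its perceived marginal cost thus moves, although its rival almost never changes course.

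The continuous-time theory goes back to Holmström and Milgrom (1987), and Élie and Possamaï (2019) treat several agents with drift control. For one agent with volatility control, Chiusolo and Hubert (2024) and Chiusolo, Hubert, Possamaï and Touzi (2026) identify contract classes that lose no generality. The agents in these papers observe the output without delay.

Our construction borrows from three older ideas. Rare large penalties are due to Mirrlees (1999). Abreu, Milgrom and Pearce (1991) showed that delaying information can improve incentives. Closest to us, Legros and Matthews (1993), Rahman and Obara (2010) and Rahman (2012) use secret random actions to make deviations detectable. Here the rare action detects nothing, and works through costs and marginal utility. On withholding information from agents, see also Jehiel (2015), Ely, Georgiadis and Rayo (2025) and Dütting, Li, Talgam-Cohen and Wu (2026). Our upper bounds rest on the duality between exponential utility and entropy (Delbaen et al., 2002), and Martin and Réveillac (2018) use a related inequality for the first best. The Asian rate function was computed by Pirjol and Zhu (2016). To our knowledge, the limiting value, the threshold and the exponent are new.

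Section 2 sets out the model and Section 3 states the results. Sections 4 and 5 give the lower and upper bounds. Section 6 works through an example and Section 7 concludes. Detailed proofs are in the Appendix.

## 2 Market structure with an observation lag

Throughout, $\{i,j\}=\{1,2\}$, $\|\cdot\|$ is the supremum norm over time and coordinates, and $\mathcal E$ is the stochastic exponential.

### 2.1 Controlled dynamics and information

Production $X=(X^1,X^2)$ is the canonical process on $C([0,T];\mathbb R^2)$, with filtration $\mathbb F$ and a given initial value. Fix a lag $\tau\ge0$ and a cap $A\in(0,\infty]$. The filtration $\mathbb G^i$ of firm $i$ is
$$\mathcal G^i_t=\sigma\big(X^i_{t'\wedge T},\,X^j_{(t'-\tau)^+}:\ t'\le t\big),\qquad 0\le t\le T+\tau .$$
Thus $\mathcal G^i_t\subset\mathcal F_t\subset\mathcal G^i_{t+\tau}$ for $t\le T$.

A strategy of firm $i$ is a $\mathbb G^i$-progressive pair $(a^i,b^i)$ with $|a^i|\le A$ and $b^i\in\mathbb B_i=[\underline b,\sigma_{i,1}]\times[\underline b,\sigma_{i,2}]$, where $\underline b>0$. Put $s^i=|b^i|^2$. A law $P$ is *generated* by two strategies if $\int_0^T|a_t|^2dt<\infty$ a.s. and
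$$dX^i_t=(a^i_t-\delta_iX^i_t)\,dt+dN^i_t,\qquad d\langle N^i\rangle_t=s^i_t\,dt,\qquad\langle N^1,N^2\rangle=0,$$
where $\delta_i\ge0$ and each $N^i$ is a martingale for $(\mathcal G^j_{t+\tau})_{t\le T}$.

The last condition says that what firm $j$ knows at $t+\tau$ does not predict the shocks of firm $i$ after $t$. It prevents a weak solution from leaking information through the lag. It implies that $N^i$ is an $\mathbb F$-martingale, and reduces to this when $\tau=0$.

### 2.2 Costs of effort

The costs are those of AKT:
$$g_i(a)=l_ia_i+\tfrac12q_ia_i^2+\tfrac12\epsilon a_1a_2,\qquad\phi_i(b)=\sum_{k=1,2}\Phi_{i,k}\big(b_k^{-2}-\sigma_{i,k}^{-2}\big),$$
with $l_i,q_i,\Phi_{i,k}>0$ and $\epsilon^2<q_1q_2$. We write $g=g_1+g_2$. The marginal cost of firm $i$ and its least cost of achieving variance $s$ are
$$m_i(a)=l_i+q_ia_i+\tfrac12\epsilon a_j,\qquad\psi_i(s)=\min\{\phi_i(b):b\in\mathbb B_i,\ |b|^2=s\}.$$

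### 2.3 Regulator facing two producers

A contract is any pair $\xi=(\xi_1,\xi_2)$ of real $\mathcal F_T$-measurable payments. Given a price $p$, externality values $k=(k_1,k_2)$ and a volatility cost $h>0$, the payoffs are
$$\Pi_i=\xi_i+\int_0^T\big(pX^i_t-g_i(a_t)-\phi_i(b^i_t)\big)dt,$$
$$\Pi_{\rm P}=-\xi_1-\xi_2+\sum_i\int_0^T(k_i-p)X^i_t\,dt-\frac h2\langle X^1+X^2\rangle_T .$$
Party $n\in\{1,2,{\rm P}\}$ has risk aversion $\eta_n>0$ and certainty equivalent ${\rm CE}_n=-\eta_n^{-1}\log E[e^{-\eta_n\Pi_n}]$.

**Definition 2.1** (Equilibrium and value). An equilibrium is a pair of strategies, with a law that they generate, such that no firm gains from another strategy and any law that it generates with the rival's strategy. The value $v_{\tau,A}$ is the supremum of ${\rm CE}_{\rm P}$ over all contracts and equilibria with ${\rm CE}_i\ge R_i$, where $R_1,R_2$ are given reservation levels.

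**Remark 2.1.** For $\tau=0$ and $A=\infty$ this is the model of AKT, up to technical conventions. We impose the volatility floor that they mention in a footnote, and we drop their integrability conditions. As in their model, strategies depend only on observed production. In particular, a firm does not read its rival's current investment from its own costs.

## 3 Main results

Let $w_i$ solve $\dot w_i=\delta_iw_i-k_i$ with $w_i(T)=0$. Define
$$\frac1{\bar\eta}=\frac1{\eta_1}+\frac1{\eta_2}+\frac1{\eta_{\rm P}},\qquad\frac1{\tilde\eta_i}=\frac1{\eta_j}+\frac1{\eta_{\rm P}},\qquad c_i=\frac{|\epsilon|\eta_i}2,\qquad V_0=w(0)\cdot X_0-R_1-R_2 .$$
Suppose that firm $i$ bears an exposure $z_i$ to its own shocks, and that the other two parties share the rest efficiently. The flow of surplus is then
$$F(t,a,z,s)=w(t)\cdot a-g(a)-\sum_i\Big(\psi_i(s_i)+\tfrac12s_i\,r_i(t,z_i)\Big),$$
$$r_i(t,z_i)=h+\eta_iz_i^2+\tilde\eta_i\big(w_i(t)-z_i\big)^2 .$$
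For $\lambda\in[0,\infty]$, set
$$\mathcal H_\lambda(t)=\max_{a,z,s}\Big\{F(t,a,z,s)-\sum_i\frac{|z_i-m_i(a)|}{\lambda c_i}\Big\},\qquad v(\lambda)=V_0+\int_0^T\mathcal H_\lambda(t)\,dt.\tag{3.1}$$
The maximum is over $a,z\in\mathbb R^2$ and attainable variances $s$. For $\lambda=0$ the penalty stands for the constraint $z=m(a)$, and for $\lambda=\infty$ it is absent. Only these two cases are used when $\epsilon=0$.

The value $v^{\rm fb}=v(\infty)$ is the first best. The value $v^{\rm sb}=v(0)$ is that of the AKT contract, provided that the floor is low enough not to bind. Indeed, maximizing the Hamiltonian of their Section 5.2 over the cross payments gives $\mathcal H_0$.

Appendix A.1 shows that (3.1) has a unique maximizer $(a^\lambda,z^\lambda,s^\lambda)$, continuous in $t$. The shadow price of the incentives of firm $i$ is
$$\mu^\lambda_i=s^\lambda_i\big(\eta_iz^\lambda_i-\tilde\eta_i(w_i-z^\lambda_i)\big).\tag{3.2}$$
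We use the superscript ${\rm sb}$ for $\lambda=0$.

**Proposition 3.1** (Benchmarks). *We always have $v_{\tau,A}\le v^{\rm fb}$, and $v_{\tau,A}\ge v^{\rm sb}$ if $A\ge\|a^{\rm sb}\|$. If $\tau=0$ or $\epsilon=0$, then $v_{\tau,A}=v^{\rm sb}$ for all large $A$, including $A=\infty$.*

Under our conventions, the AKT contract is therefore optimal in their own setting. This changes when a lag and congestion are both present.

**Theorem 3.1** (Fixed lag). *Let $\epsilon\ne0$ and $\tau>0$. Then $v_{\tau,A}>v^{\rm sb}$ for every $A>\|a^{\rm sb}\|$, and $v_{\tau,\infty}=v^{\rm fb}$.*

To quantify the gain, define for $K>1$
$$J(K)=\inf\Big\{\frac12\int_0^1\dot y^2:\ y\text{ absolutely continuous},\ y(0)=0,\ \int_0^1e^{y}=K\Big\}.$$
By Pirjol and Zhu (2016, Propositions 11 and 12),
$$J(K)=\tfrac12x^2-x\tanh(x/2),\qquad\text{where }x>0\text{ solves }\sinh x=Kx,$$
and $J$ is positive, continuous and increasing. For $\epsilon\ne0$ and $0<\lambda<\lambda_c$, put
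$$\lambda_c=\frac1{\max_ic_i\|\mu^{\rm sb}_i\|},\qquad\mathcal J(\lambda)=\min_{i,\,t:\ \mu_i^{\rm sb}(t)\ne0}\ \frac{s^{\rm sb}_i(t)}{\mu^{\rm sb}_i(t)^2}\;J\Big(\frac1{\lambda c_i|\mu^{\rm sb}_i(t)|}\Big).\tag{3.3}$$
Appendix A.1 shows that $0<\lambda_c<\infty$. The minimized quantity blows up as $\mu_i^{\rm sb}(t)\to0$, so $\mathcal J$ is positive, finite and continuous.

**Theorem 3.2** (Short lag). *Let $\epsilon\ne0$. Let $\tau\downarrow0$ and $A\to\infty$, with $A\tau\to\lambda\in[0,\infty]$.*

*(i) We have $v_{\tau,A}\to v(\lambda)$. Moreover, $v(\lambda)=v^{\rm sb}$ if and only if $\lambda\le\lambda_c$.*

*(ii) If $0<\lambda<\lambda_c$, then*
$$\tau\log\big(v_{\tau,A}-v^{\rm sb}\big)\longrightarrow-\mathcal J(\lambda).$$

**Proof.** For all three statements, see Section 4.2 for the lower bounds and Section 5.2 for the upper bounds. The threshold is identified in Appendix A.1.

The lag lets the regulator buy a wedge between a firm's exposure and its marginal cost, at the unit price $1/(\lambda c_i)$. She buys a non-negligible amount only if this price falls below a shadow price $|\mu_i^{\rm sb}(t)|$. Otherwise she can still profit on rare paths of the firm's own production. There the benefit accrues over an interval of length $\tau$, while the cost is determined at its end. Comparing this time average with a terminal value leads to the Asian rate function.

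## 4 Solution of the regulator's problem: lower bounds

### 4.1 The Contract

Fix a maximizer $(a,z,s)$ of (3.1), called the *plan*, with shadow price $\mu$ and $\|a\|\le A$. Write $\theta_i=\tilde\eta_i(w_i-z_i)$ and $r_i=r_i(t,z_i(t))$.

A *surge aimed at firm $i$* consists of an interval $I=(t_0,t_1]\subset[0,T]$ of length at most $\tau$, continuous functions $U,\vartheta$ on its closure, and numbers $0<\pi_0<\iota<1$, such that
$$\|U\|\le A-\|a\|,\qquad|\epsilon|\,\iota\,|I|\,\|U\|\,\|\vartheta\|\le q_i.\tag{4.1}$$
Take finitely many surges, where those aimed at the same firm have disjoint intervals. Let $\gamma>0$ be shorter than all the intervals. Below, sums and products over $I$ run over the surges aimed at $i$.

Firm $j$ is asked to use the cheapest volatility with variance $s_j(t)$, and to invest at the rate
$$\bar a^j=a_j+\sum_IU^\gamma\mathbf 1_E,\qquad U^\gamma=U\mathbf 1_{(t_0+\gamma,t_1]},\qquad E=\big\{\bar N^j_{t_0+\gamma}-\bar N^j_{t_0}>1\big\}.$$
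Here $\bar N^j=X^j-X^j_0-\int_0^\cdot(\bar a^j-\delta_jX^j)dt$. These formulas define $\bar a^j$ recursively from $X^j$ alone. The two prescribed strategies generate a law, built from two independent Gaussian martingales.

The exposure of firm $i$ is
$$Z^i=l_i+q_i\bar a^i+\frac\epsilon2\Big(a_j+\sum_IU^\gamma\pi\Big).$$
The process $\pi$ will be the weight that firm $i$ gives to the surge. It starts from $\pi_0$ at $t_0$, solves
$$d\pi_t=\vartheta(t)\,\pi_t\big(d\bar N^i_t+\eta_iZ^i_t\,d\langle X^i\rangle_t\big),\tag{4.2}$$
and is frozen when it reaches $\iota$. Until then $1/\pi$ solves a linear equation, so $\pi$ is an explicit positive functional of $X^i$.

Let $p_\gamma$ be the probability that a Gaussian variable with mean $-\int_{t_0}^{t_0+\gamma}s_j\theta_j\,dt$ and variance $\int_{t_0}^{t_0+\gamma}s_j\,dt$ exceeds $1$. Put
$$\Lambda_I=\frac{\pi_{t_1}}{p_\gamma}\mathbf 1_E+\frac{1-\pi_{t_1}}{1-p_\gamma}\mathbf 1_{E^c},\qquad\Lambda^i=\mathcal E\Big(-\int\theta_j\,d\bar N^j\Big)_T\prod_I\Lambda_I .$$
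The contract is
$$\begin{aligned}\xi_i=R_i&+\int_0^T\Big(g_i(\bar a)+\psi_i(s_i)+\tfrac12r_is_i-pX^i\Big)dt+\int_0^TZ^i\,d\bar N^i\\&+\frac12\int_0^T\big(\eta_i(Z^i)^2-r_i\big)\,d\langle X^i\rangle-\frac1{\eta_i}\log\Lambda^i.\end{aligned}\tag{4.3}$$
The integrands are left-continuous with right limits. By Karandikar (1995), such integrals can be defined as functions of the path, simultaneously under all semimartingale laws. With the plan $\lambda=0$ and no surge, (4.3) is the AKT contract.

### 4.2 The Results

**Proposition 4.1** (Implementation). *Under (4.3), the prescribed strategies form an equilibrium with ${\rm CE}_i=R_i$. Moreover,*
$$v_{\tau,A}\ge V_0+\int_0^TF(t,a,z,s)\,dt-\frac1{\eta_{\rm P}}\log E'\big[e^{-\eta_{\rm P}\Xi}\big],\tag{4.4}$$
*where $\check Z^i=m_i(a)-z_i+\frac\epsilon2\sum_IU\pi\mathbf 1_I$ and*
$$\Xi=\sum_i\Big\{\frac1{\eta_i}\sum_I\log(1-\pi_{t_1})-\int_0^T\Big(\mu_i\check Z^i+\frac{\eta_i+\eta_{\rm P}}2s_i(\check Z^i)^2\Big)dt\Big\}.$$
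*The expectation is under a law $P'$ with independent Brownian motions $W^1,W^2$, for which each weight solves, until it reaches $\iota$,*
$$d\pi=\vartheta\pi\Big(\sqrt{s_i}\,dW^i+\big(\mu_i+(\eta_i+\eta_{\rm P})s_i\check Z^i\big)dt\Big).\tag{4.5}$$

**Proof.** See Appendix A.2.

The plan $\lambda=0$ with no surge gives $v_{\tau,A}\ge v^{\rm sb}$. Assume $\epsilon\ne0$ for the rest of this section.

Take the plan for $\lambda\in(0,\infty]$ and let $d_i=z_i-m_i(a)$. Cut $[0,T]$ at the multiples of $\tau$. On each piece $I$ where $d_i\not\equiv0$, aim a surge at firm $i$ with
$$\vartheta=0,\qquad\pi_0=\frac{2\sup_I|d_i|}{|\epsilon|(A-\|a\|)},\qquad U=\frac{2d_i}{\epsilon\pi_0},$$
and any $\iota\in(\pi_0,1)$. This is allowed for large $A$, and it makes $\check Z=0$. If $\tau\to0$, $A\to\infty$ and $A\tau\to\lambda$, then
$$\Xi=-(1+o(1))\sum_i\frac1{c_iA\tau}\sum_I\tau\sup_I|d_i|\ \longrightarrow\ -\sum_i\frac1{\lambda c_i}\int_0^T|d_i|\,dt.$$
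Hence $\liminf v_{\tau,A}\ge v(\lambda)$. If $A=\infty$ and $\tau>0$ is fixed, we take the plan $\lambda=\infty$, keep $U=2d_i/(\epsilon\pi_0)$, and let every $\pi_0$ tend to $0$. This gives $v_{\tau,\infty}\ge v^{\rm fb}$.

The remaining lower bounds use a single surge with a random weight.

**Proposition 4.2** (A single surge). *Let $I=(t_0,t_1]$ have length at most $\tau$, with $\underline\mu=\inf_I|\mu^{\rm sb}_i|>0$. Let $A'\in(0,A-\|a^{\rm sb}\|]$ be finite, and let $y\in C^1[0,1]$ be nonconstant with $y(0)=0$. Set*
$$\vartheta(t)=-\frac{\dot y\big((t_1-t)/|I|\big)}{|I|\,\mu^{\rm sb}_i(t)},\qquad\Sigma=\int_Is^{\rm sb}_i\vartheta^2dt.$$
*There is a constant $C$, depending only on the model, on $y$ and on a positive lower bound for $\underline\mu$, with the following property. If $\iota>0$, $\omega:=\iota(1+A')\le1/C$ and $B\ge C$, then*
$$v_{\tau,A}-v^{\rm sb}\ge\frac\iota{\eta_i}\,e^{-\Sigma/2-B\sqrt\Sigma-y(1)}\Big[c_iA'|I|\,\underline\mu\int_0^1e^y-1-C(1+A'|I|)(\omega+B^{-2})\Big].\tag{4.6}$$

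**Proof.** See Appendix A.3.

For fixed $\tau>0$ and $A>\|a^{\rm sb}\|$, such an interval exists because $\mu^{\rm sb}\not\equiv0$. Choose $y$ with $\int_0^1e^y$ large, then $\iota$ small and $B$ large. The bracket is positive, which proves the strict inequality in Theorem 3.1.

For Theorem 3.2(ii), let $(i,t_*)$ attain the minimum in (3.3), and let $K=1/(\lambda c_i|\mu_i^{\rm sb}(t_*)|)$. By continuity of $J$ and density of $C^1$ paths, we can choose $y$ with $\int_0^1e^y>K$ and $\frac12\int_0^1\dot y^2$ arbitrarily close to $J(K)$. Take $I$ of length $\tau$ with $t_*$ in its closure, and
$$A'=A-\|a^{\rm sb}\|,\qquad\iota=\tau^2,\qquad B=\tau^{-1/4}.$$
The bracket in (4.6) has a positive limit. Also $\tau B\sqrt\Sigma\to0$ and $\tau\Sigma\to s_i^{\rm sb}(t_*)\mu_i^{\rm sb}(t_*)^{-2}\int_0^1\dot y^2$. Therefore
$$\liminf\tau\log(v_{\tau,A}-v^{\rm sb})\ge-\mathcal J(\lambda).$$

## 5 Solution of the regulator's problem: upper bounds

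### 5.1 The Dual Problem

Define
$$D(t,\mu)=\max_{a,z,s}\big\{F(t,a,z,s)+\mu\cdot(z-m(a))\big\}.$$
Appendix A.1 shows that
$$\mathcal H_\lambda(t)=\min\big\{D(t,\mu):\ |\mu_i|\le1/(\lambda c_i),\ i=1,2\big\},\tag{5.1}$$
with unique minimizer $\mu^\lambda(t)$. Here $\mu$ is unconstrained for $\lambda=0$ and equals $0$ for $\lambda=\infty$.

Fix a continuous function $\mu:[0,T]\to\mathbb R^2$. Let $(a^\circ,z^\circ,s^\circ)$ attain $D(t,\mu(t))$, and put $d=z^\circ-m(a^\circ)$.

Consider any contract and any equilibrium, with law $P$, such that ${\rm CE}_i\ge R_i$ and ${\rm CE}_{\rm P}>-\infty$. From now on $a$ and $s$ are the equilibrium processes. For $n\in\{1,2,{\rm P}\}$, define the risk-adjusted law $Q_n$ and a reference law $\bar P$ by
$$\frac{dQ_n}{dP}=e^{-\eta_n(\Pi_n-{\rm CE}_n)},\qquad\frac{d\bar P}{dP}=\mathcal E\Big(-\sum_i\int\theta^i\,dN^i\Big)_T,$$
where
$$\beta^i=\frac{\mu_i}{s^i},\qquad\theta^i=\bar\eta\Big(w_i-\frac{\beta^i}{\eta_i}\Big).$$
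Write $\bar E$ for the expectation under $\bar P$, and set
$$H_n=\bar E\log\frac{d\bar P}{dQ_n}\ge0,\qquad L_i=\bar E\int_0^T\Big(\mu_i\big(\eta_im_i(a)-\theta^i\big)-\frac{\mu_i^2}{2s^i}\Big)dt,$$
$$\mathcal D_0=\bar E\int_0^T\big(|a-a^\circ|^2+|s-s^\circ|^2\big)dt.$$

### 5.2 The Results

All constants and $o(1)$ terms below are uniform over contracts and equilibria.

**Proposition 5.1** (Entropy bound). *These quantities are finite, and for some $c>0$,*
$${\rm CE}_{\rm P}\le V_0+\int_0^TD(t,\mu(t))\,dt-c\,\mathcal D_0+\sum_i\frac{L_i-H_i}{\eta_i}.\tag{5.2}$$

**Proof.** See Appendix A.4.

This inequality does not use the incentive constraints. They enter through the next result, in which $\mathcal J_\mu$ is defined as in (3.3), with $(\mu,s^\circ)$ in place of $(\mu^{\rm sb},s^{\rm sb})$.

**Proposition 5.2** (Cost of incentives).

*(i) If $\tau=0$ or $\epsilon=0$, then $L_i-H_i\le C\mathcal D_0/A$ for all large $A\le\infty$.*

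*(ii) Let $\epsilon\ne0$, $\tau\downarrow0$, $A\to\infty$ and $A\tau\to\lambda<\lambda'<\infty$, where $\lambda'\max_ic_i\|\mu_i\|<1$. Then*
$$L_i-H_i\le o(1)\big(\mathcal D_0+\|d\|^2\big)+\exp\Big(-\frac{\mathcal J_\mu(\lambda')-o(1)}\tau\Big).$$

**Proof.** See Appendix A.5.

Taking $\mu=0$ in (5.2) gives $v_{\tau,A}\le v^{\rm fb}$. Taking $\mu=\mu^{\rm sb}$ and using part (i) gives $v_{\tau,A}\le v^{\rm sb}$ for large $A$ when $\tau=0$ or $\epsilon=0$. This completes Proposition 3.1 and Theorem 3.1.

For Theorem 3.2(i), the case $\lambda=\infty$ is now settled. If $\lambda<\infty$, choose finite $\lambda''>\lambda'>\lambda$ and $\mu=\mu^{\lambda''}$. The term $o(1)\mathcal D_0$ is absorbed by $c\,\mathcal D_0$, so $\limsup v_{\tau,A}\le v(\lambda'')$. Let $\lambda''\downarrow\lambda$, using the continuity of $v$ shown in Appendix A.1.

For Theorem 3.2(ii), choose $\lambda<\lambda'<\lambda_c$ and $\mu=\mu^{\rm sb}$. Now $d=0$ and $s^\circ=s^{\rm sb}$, so only the exponential term remains:
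$$\limsup\tau\log(v_{\tau,A}-v^{\rm sb})\le-\mathcal J(\lambda').$$
Letting $\lambda'\downarrow\lambda$ finishes the proof.

## 6 Numerical Findings

A symmetric case can be solved by hand. Take $q_i=\eta_i=\eta_{\rm P}=1$, $k=(-1,1)$, $\delta_i=0$, $\epsilon=1/2$ and $T=10$, with both variances fixed at $1$. We also take $l=0$. This is harmless, since the proofs use $l\ne0$ only to ensure that $\mu^{\rm sb}\not\equiv0$.

By symmetry, the minimizer in (5.1) has the form $(-x,x)$, and
$$D\big(t,(-x,x)\big)=\mathcal H_\infty(t)-\tfrac73(T-t)\,x+\tfrac{43}{24}\,x^2 .$$
Hence $\mu_2^{\rm sb}(t)=\frac{28}{43}(T-t)$ and $\lambda_c=43/70$. Integrating (5.1) gives the share of the agency cost that the lag removes:
$$\frac{v(\lambda)-v^{\rm sb}}{v^{\rm fb}-v^{\rm sb}}=\Big(1-\frac{\lambda_c}\lambda\Big)_+^3 .$$
The first-best plan builds $100$ units of renewable capacity, so $\lambda$ can be read as a percentage of that programme.

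| $\lambda$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Share of the agency cost removed | 0 | 5.7% | 33.3% | 67.5% | 82.7% |

## 7 Conclusion

Under congestion, the optimality of the AKT contract depends on the firms observing each other without delay. For short lags and large caps, the possible improvement is governed by the capacity that a firm can build unobserved. It is exponentially small below $\lambda_c$ and of order one above it.

The improving contracts use large fines on rare events, and we do not claim that their equilibrium is unique. The effect of limited liability remains open. So does the exact order of the gain at $\lambda=\lambda_c$, where we show only that it tends to zero.

## A Detailed computations

### A.1 The static problem

In the variables $b_k^{-2}$, the cost $\phi_i$ is affine and increasing, while $1/|b|^2$ is concave and increasing. Hence $\psi_i$ is a convex function of the precision $1/s$. It is lower semicontinuous on a compact interval, and therefore continuous. Next,
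$$r_i=h+\bar\eta w_i^2+(\eta_i+\tilde\eta_i)\Big(z_i-\frac{\bar\eta}{\eta_i}w_i\Big)^2 .$$
Since $(z,x)\mapsto z^2/x$ is convex for $x>0$, and $h>0$, the function $F$ is strictly concave in $(a,z,1/s)$. It is also coercive. The maximizers defining $\mathcal H_\lambda$ and $D$ are thus unique, and continuous in $t$.

The penalty term in (3.1) equals the minimum of $\mu\cdot(z-m(a))$ over the box in (5.1). The minimax theorem gives (5.1) and a saddle point. For $\lambda=0$, we use the Lagrange multiplier rule instead. At any saddle point, the first-order condition in $z$ is (3.2), so the minimizer is unique.

It follows that $\mathcal H_\lambda(t)\ge\mathcal H_0(t)$, with equality exactly when $\mu^{\rm sb}(t)$ lies in the box. By continuity in $t$, we have $v(\lambda)=v^{\rm sb}$ exactly when $\lambda\le\lambda_c$.

Let $\epsilon\ne0$ and suppose that $\mu^{\rm sb}(T)=0$. Then the second-best plan maximizes $F(T,\cdot)$, so $\nabla g(a)=0$ and $m(a)=z=0$ at time $T$. As $\partial_ig-m_i=\epsilon a_j/2$, this forces $a=0$ and then $l=0$, a contradiction. Thus $0<\lambda_c<\infty$. Finally, $v$ is finite and convex in $1/\lambda$, and constant near $\lambda=0$. It is therefore continuous on $[0,\infty)$.

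### A.2 Implementation

**Equilibrium.** Let firm $i$ play any strategy $(\tilde a,\tilde b)$ against the prescribed strategy of firm $j$. Let $\tilde P$ be a generated law and $\tilde N$ the noise of firm $i$. Put $\Delta=\tilde a-\bar a^i$. Then $d\bar N^i=d\tilde N+\Delta\,dt$, while $\bar N^j$ is the true noise of firm $j$. Substituting (4.3) gives
$$e^{-\eta_i\Pi_i}=e^{-\eta_iR_i}\ \mathcal E\Big(-\eta_i\int Z^i\,d\tilde N\Big)_T\Lambda^i\ e^{\eta_iG},\tag{A.1}$$
where
$$\begin{aligned}G={}&\frac{q_i}2\int_0^T\Delta^2dt+\frac\epsilon2\sum_I\int_I\Delta\,U^\gamma(\mathbf 1_E-\pi)\,dt\\&+\int_0^T\Big(\phi_i(\tilde b)+\tfrac12r_i|\tilde b|^2-\psi_i(s_i)-\tfrac12r_is_i\Big)dt.\end{aligned}$$
The last integral is nonnegative, because $s_i$ minimizes $\psi_i(s)+\frac12r_is$. For the prescribed strategy, $G=0$.

Define $\tilde Q=\mathcal E(-\eta_i\int Z^id\tilde N)_T\,\Lambda^i\cdot\tilde P$. By (A.1) and Jensen's inequality, it suffices to show that $\tilde Q$ is a probability and that $E^{\tilde Q}G\ge0$. Both are clear without surges, so let $\tau>0$.

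Partition $[0,T]$ into intervals of length at most $\tau$, including those of the surges aimed at $i$. Factor the density over this partition, and consider one interval $(t_0,t_1]$. The martingale $\bar N^j$ has a deterministic bracket. By Lévy's theorem, its increments after $t_0$ are Gaussian and independent of $\mathcal G^i_{t_0+\tau}$.

The earlier factors, the current factor of $\mathcal E(-\eta_i\int Z^id\tilde N)$ and $\pi_{t_1}$ are all $\mathcal G^i_{t_0+\tau}$-measurable. Given this $\sigma$-field, the current factor of $\Lambda^i$ has mean $1$. On a surge interval it puts mass $\pi_{t_1}$ on $E$, by the choice of $p_\gamma$. Successive conditioning shows that $\tilde Q$ is a probability.

On a surge interval, put $\mathcal K_t=\mathcal F_{t_0}\vee\mathcal G^i_t$. The same conditioning gives
$$\tilde Q(E\mid\mathcal K_{t_1})=\pi_{t_1}.$$
It also shows that the density of $\tilde Q$ on $\mathcal K_{t_1}$ is an $\mathcal F_{t_0}$-measurable variable times $\mathcal E(-\eta_i\int_{t_0}^\cdot Z^id\tilde N)_{t_1}$. By Girsanov's theorem and (4.2), $\pi$ has drift $\vartheta\pi\mathbf 1_{\{\pi<\iota\}}\Delta$ under $\tilde Q$ in the filtration $(\mathcal K_t)$.

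If $E^{\tilde Q}\int\Delta^2dt<\infty$, we may replace $\mathbf 1_E-\pi_t$ by the integral of this drift over $(t,t_1]$. The Cauchy–Schwarz inequality then gives
$$\Big|E^{\tilde Q}\int_I\Delta\,U^\gamma(\mathbf 1_E-\pi)\,dt\Big|\le\iota\,|I|\,\|U\|\,\|\vartheta\|\ E^{\tilde Q}\int_I\Delta^2dt,$$
and (4.1) yields $E^{\tilde Q}G\ge0$. Otherwise $E^{\tilde Q}G=\infty$, since $G\ge\frac{q_i}4\int\Delta^2dt-C$.

**The regulator's payoff.** Integration by parts of $w\cdot X$ shows that, under any generated law,
$$\Pi_1+\Pi_2+\Pi_{\rm P}=w(0)\cdot X_0+\int_0^T\Big(w\cdot a_t-g(a_t)-\sum_i\big(\phi_i(b^i_t)+\tfrac h2s^i_t\big)\Big)dt+\int_0^Tw\cdot dN.\tag{A.2}$$
Realize the equilibria for all $\gamma$ with the same Gaussian noise $N$, and let $\gamma\to0$. The probability of each event $E$ tends to $0$. By their explicit form, the weights converge in probability to the solutions of (4.2) with $\bar N^i=N^i$ and $Z^i=z_i+\check Z^i$.

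Subtract the firms' payoffs, given by (A.1) with $G=0$, from (A.2). Since $w_i-z_i=\theta_i/\eta_j+\theta_i/\eta_{\rm P}$, the payoff $\Pi_{\rm P}$ converges in probability to
$$\begin{aligned}V_0+\int_0^T\big(w\cdot a-g(a)\big)dt+\sum_i\Big\{&\int_0^T\Big(\frac{\theta_i}{\eta_{\rm P}}-\check Z^i\Big)dN^i+\frac1{\eta_i}\sum_I\log(1-\pi_{t_1})\\&-\int_0^T\Big(\psi_i(s_i)+\frac{s_i}2\Big(h+\eta_i(z_i+\check Z^i)^2+\frac{\theta_i^2}{\eta_j}\Big)\Big)dt\Big\}.\end{aligned}$$
The variables $e^{-\eta_{\rm P}\Pi_{\rm P}}$ are bounded in $L^2$. Indeed, all integrands are bounded uniformly in $\gamma$, we have $\Lambda_I\ge\pi_{t_1}\wedge(1-\iota)$, and $\log\pi$ has bounded coefficients. So their expectations converge.

In the limit, pass to the law $P'$ with density $\mathcal E(-\sum_i\int(\theta_i-\eta_{\rm P}\check Z^i)dN^i)_T$. Expanding the squares and using $\mu_i=s_i(\eta_iz_i-\theta_i)$ gives (4.4) and (4.5). ∎

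### A.3 A single surge

Use the plan $\lambda=0$ and one surge aimed at $i$, with the given $\vartheta$ and $\iota$, and
$$U=-A'\,{\rm sgn}(\epsilon\mu_i),\qquad\pi_0=\iota\,e^{-\Sigma/2-B\sqrt\Sigma}.$$
We have $|I|\,\|\vartheta\|\le C$, so (4.1) holds for small $\omega$. Also $\check Z^j=0$ and $|\check Z^i|\le C\omega$. With $\Xi_0=c_iA'\int_I|\mu_i|\pi\,dt$, this gives
$$\eta_i\Xi=\Xi_0-\pi_{t_1}+O(\omega)(\Xi_0+\pi_{t_1}),\qquad|\Xi|\le C\omega.$$
By (4.4) and the inequality $-\log x\ge1-x$,
$$\eta_i(v_{\tau,A}-v^{\rm sb})\ge(1-C\omega)E'\Xi_0-(1+C\omega)E'\pi_{t_1}.\tag{A.3}$$

Let $\varsigma$ be the time at which $\pi$ reaches $\iota$, or $t_1$ if it does not. Let $P''$ have density $\mathcal E(\int_{t_0}^\cdot\vartheta\sqrt{s_i}\,dW^i)_\varsigma$ with respect to $P'$. By (4.5),
$$E'\pi_t=\pi_0\,E''\exp\Big(\int_{t_0}^{t\wedge\varsigma}\vartheta\,\big(\mu_i+O(\omega)\big)dt'\Big),$$
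and the exponent is bounded.

Under $P''$, the process $\log(\pi/\pi_0)$ is at most $\Sigma/2+C$ plus a martingale of variance at most $\Sigma$. Since $|I|\le T$, the variance $\Sigma$ is bounded below by a positive constant. Doob's inequality gives $P''(\varsigma<t_1)\le CB^{-2}$ for large $B$. By the choice of $\vartheta$,
$$E'\pi_t=\pi_0\Big(e^{y((t_1-t)/|I|)-y(1)}+O(\omega+B^{-2})\Big),\qquad t\in I.$$
Inserting this into (A.3) gives (4.6). ∎

### A.4 The entropy bound

By the definition of $Q_n$,
$$\sum_n\Big({\rm CE}_n+\frac1{\eta_n}\log\frac{d\bar P}{dQ_n}\Big)=\Pi_1+\Pi_2+\Pi_{\rm P}+\frac1{\bar\eta}\log\frac{d\bar P}{dP}.$$
Each logarithm on the left has a $\bar P$-integrable negative part. By (A.2), the right side is a $\bar P$-integrable variable plus $\int(w\cdot a-g(a))dt$, which is bounded above. Both sides are therefore integrable. In particular, $H_n<\infty$ and $\bar E\int|a|^2dt<\infty$.

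Take expectations, and use $H_{\rm P}\ge0$, ${\rm CE}_i\ge R_i$ and $\phi_i(b^i)\ge\psi_i(s^i)$:
$${\rm CE}_{\rm P}\le V_0+\bar E\int_0^T\Big(w\cdot a-g(a)-\sum_i\Big[\psi_i(s^i)+s^i\Big(\frac h2+\theta^iw_i-\frac{(\theta^i)^2}{2\bar\eta}\Big)\Big]\Big)dt-\sum_i\frac{H_i}{\eta_i}.$$
Substitute $\theta^i$, and note that $1/\eta_i-\bar\eta/\eta_i^2=1/(\eta_i+\tilde\eta_i)$. The expected integral becomes $\bar E\int\mathcal L\,dt+\sum_iL_i/\eta_i$, where
$$\mathcal L=w\cdot a-g(a)-\mu\cdot m(a)-\sum_i\Big[\psi_i(s^i)+\frac{s^i}2(h+\bar\eta w_i^2)-\frac{\bar\eta}{\eta_i}\mu_iw_i-\frac{\mu_i^2}{2(\eta_i+\tilde\eta_i)s^i}\Big].$$
This is the maximum over $z$ of $F+\mu\cdot(z-m(a))$, attained at
$$z_i=(\theta^i+\beta^i)/\eta_i.\tag{A.4}$$
The function $\mathcal L$ is strongly concave in $(a,1/s)$, uniformly in $t$, because $h>0$ and the variances lie in a compact subset of $(0,\infty)$. Hence
$$\mathcal L\le D(t,\mu(t))-c\big(|a-a^\circ|^2+|s-s^\circ|^2\big),$$
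which gives (5.2). ∎

### A.5 The cost of incentives

Fix $i$, and drop it from $\eta,\mu,\beta,\theta,s,s^\circ,N,Q,\mathbb G,H,L$. Write $m=m_i(a)$. If $\mu\equiv0$, then $L=0$ and there is nothing to prove. Filtrations are augmented in the usual way, which is harmless because all the laws below are equivalent. We repeatedly use a consequence of Jensen's inequality:
$$H\ge\bar E\log Y\qquad\text{if }Y>0,\ E^QY\le1\text{ and }\log Y\in L^1(\bar P).\tag{A.5}$$

**Step 1: the first-order condition.** If $A<\infty$, let $\chi=\mathbf 1_{\{|a^i|\le A-1\}}$, and let a hat on $m$ or $u$ denote the $(Q,\mathbb G)$-optional projection. In case (i), $m$ is $\mathbb G$-progressive, so $\hat m=m$. If in addition $A=\infty$, we set $\chi=1$. We claim that
$$\hat N=\int_0^\cdot\chi\,(dN+\eta s\hat m\,dt)$$
is a $(Q,\mathbb G)$-martingale.

Let $\alpha$ be bounded and $\mathbb G$-progressive, with $\int\alpha\chi\,dN$ and $\int\alpha\chi sm\,dt$ bounded. For small $|x|$, the pair $(a^i+xs\chi\alpha,b^i)$ is a strategy. With the rival's strategy it generates the law $\tilde M_T\cdot P$, where $\tilde M=\mathcal E(x\int\alpha\chi\,dN)$. For the noise of firm $i$ this is Girsanov's theorem, and likewise for $N^j$ when $\tau=0$. When $\tau>0$, take $t<t'\le(t+\tau)\wedge T$ and $S\in\mathcal G_{t+\tau}$. Then
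$$E\big[\tilde M_T\mathbf 1_S(N^j_{t'}-N^j_t)\big]=E\big[\tilde M_{(t+\tau)\wedge T}\mathbf 1_S(N^j_{t'}-N^j_t)\big]=0,$$
because $\tilde M_{(t+\tau)\wedge T}$ is $\mathcal G_{t+\tau}$-measurable.

The equilibrium condition for this deviation reads
$$E^Q\exp\Big(x\int_0^T\alpha\chi\,(dN+\eta sm\,dt)+O(x^2)\Big)\ge1,$$
with a deterministic bound on the remainder. The first-order term must vanish, so $E^Q\int\alpha\,d\hat N=0$. By localization, $\hat N$ is a local martingale. Its bracket is bounded, which proves the claim.

**Step 2: part (i).** Define
$$W=\int_0^\cdot s^{-1/2}(dN+s\theta\,dt),\qquad e=\chi(\eta\hat m-\theta-\beta),\qquad f=\tfrac12\chi s\beta^2+\mu e.$$
The process $W$ is a $\mathbb G$-adapted $(\bar P,\mathbb F)$-Brownian motion, and
$$d\hat N=\chi\sqrt s\,dW+s(\chi\beta+e)\,dt.$$
The integrand of $L$ is at most $C(1+|a-a^\circ|)$. Where $\chi=0$, we have $|a-a^\circ|\ge A/2$ for large $A$. Hence
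$$L\le\bar E\int_0^T\big(f+\chi\eta\mu(m-\hat m)\big)dt+C\mathcal D_0/A.\tag{A.6}$$
Applying (A.5) to $\mathcal E(\int\beta\,d\hat N)_T$ gives $H\ge\bar E\int f\,dt$. This proves (i).

We turn to (ii), where $A<\infty$ and $e$ is bounded. Applying (A.5) to $\mathcal E(\int(\beta+e)d\hat N)_T$ gives
$$H\ge\bar E\int_0^T\big(f+\tfrac12se^2\big)dt.\tag{A.7}$$
Put $u=a^j-a_j^\circ$ and $\kappa=\epsilon\eta\mu/2$. Then $|\kappa|=c_i|\mu|$ and $\eta\mu(m-\hat m)=\kappa(u-\hat u)$. The task is to bound this term by entropy as well. Let
$$\Delta=|a-a^\circ|+|s-s^\circ|+|e|+|d|,\qquad\mathcal D_I=\bar E\int_I\Delta^2dt.$$
By (A.4), $\theta+\beta$ is a Lipschitz function of $s$ that equals $\eta z_i^\circ$ at $s^\circ$. Also $\hat m=m_i(a^\circ)+q_i(a^i-a_i^\circ)+\epsilon\hat u/2$. Since $\epsilon\ne0$, it follows that
$$|u|+\chi|\hat u|+(1-\chi)\le C\Delta.\tag{A.8}$$

**Step 3: a test variable on each block.** Choose an integer $n\ge2$ such that $\rho=n/(n-1)$ satisfies $\rho^4\lambda<\lambda'$. Cut $[0,T]$ into cells at the multiples of $\tau$. Fix a residue modulo $n$, and call *gaps* the cells whose index has this residue. Let $\mathcal O$ be the complement of the gaps. Cut $[0,T]$ into *blocks* at the right ends of the gaps.

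On a block $I=(t_0,t_1]$, define
$$M_t=\mathcal E\Big(\int_{t_0}^\cdot\beta\,d\hat N\Big)_t,\qquad\Psi_t=\rho^2\int_{t_0}^t\mathbf 1_{\mathcal O}\,\chi\kappa(u-\hat u)M\,dt'.$$
Then $\log M=\int\chi\mu s^{-1/2}dW+\int f\,dt$. We split it as $\Gamma+\Upsilon$, where
$$\Gamma_t=\mu(t_0)\,s^\circ(t_0)^{-1/2}(W_t-W_{t_0}).$$
Fix a large $B$ and then a small $\zeta>0$. Constants may depend on $n$, $B$ and $\zeta$. Let $\varsigma$ be the first time in the block at which one of the following holds, or $t_1$ if there is none:

- (a) $\displaystyle|\Upsilon_t|+\int_{t_0}^t\chi|\hat u|\,dt'+\int_{t_0}^{(t-\tau)\vee t_0}|u|\,dt'\ge\zeta$;
- (b) $|\Gamma_t|\ge B$;
- (c) $\displaystyle\rho^4A\,|\kappa(t_0)|\int_{(t-\tau)\vee t_0}^te^{\Gamma_{t'}-\Gamma_t}dt'\ge1$.

These three processes are continuous and $\mathbb G$-adapted, since $\mathcal F_{t-\tau}\subset\mathcal G_t$. So $\varsigma$ is a $\mathbb G$-stopping time.

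For $t\le\varsigma$, conditions (a) and (b) control all of $\Psi_t/M_t$ except the contribution of $u$ over the last period of length $\tau$. There we use $|u|\le A+\|a^\circ\|$, condition (c) and the uniform continuity of $\kappa$. For $\zeta$ small and then $\tau$ small, we obtain
$$|\Psi_t|/M_t\le e^{2\zeta}\big(\rho^2\|\kappa\|e^{2B}\zeta+\rho^{-2}+o(1)\big)\le1/\rho.\tag{A.9}$$

Thus $Y_I=M_\varsigma+\Psi_\varsigma$ is bounded above and away from zero. By Step 1 and the definition of $\hat u$, we have $E^Q[Y_I\mid\mathcal G_{t_0}]=1$. Every block except possibly the last ends with a full gap, so its variable $Y_I$ is $\mathcal G_{t_1}$-measurable. Hence $E^Q\prod_IY_I=1$, and (A.5) gives
$$H\ge\sum_I\bar E\log Y_I.\tag{A.10}$$

By (A.9), $\log Y_I\ge\log M_\varsigma+\Psi_\varsigma/M_\varsigma-C(\Psi_\varsigma/M_\varsigma)^2$. By (A.8), $|\Psi|/M\le C\int_I\Delta\,dt$ up to time $\varsigma$. Itô's formula gives
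$$d(\Psi/M)=\rho^2\mathbf 1_{\mathcal O}\,\chi\kappa(u-\hat u)\,dt-(\Psi/M)\big(\chi\mu s^{-1/2}dW+\mu e\,dt\big).$$
Since $\bar E(\int_I\Delta\,dt)^2\le n\tau\mathcal D_I$, we conclude that
$$\bar E\log Y_I\ge\bar E\int_{t_0}^\varsigma\big(f+\rho^2\mathbf 1_{\mathcal O}\,\chi\kappa(u-\hat u)\big)dt-C\tau\mathcal D_I.\tag{A.11}$$

**Step 4: the probability of stopping.** We claim that, uniformly over blocks,
$$\bar P(\varsigma<t_1)\le C\mathcal D_I+\omega_\tau,\qquad\omega_\tau=\exp\big(-(\mathcal J_\mu(\lambda')-o(1))/\tau\big).\tag{A.12}$$

For (a), the process $\Upsilon$ has three parts. The first is $\int\mu(\chi s^{-1/2}-(s^\circ)^{-1/2})dW$, whose second moment is at most $C\mathcal D_I$ by (A.8). The second is a Gaussian martingale of variance $o(\tau)$, which comes from freezing $\mu/\sqrt{s^\circ}$ at $t_0$. The third is $\int f\,dt$. This last part and the two integrals in (a) are bounded by $C\tau+C\int_I\Delta\,dt$. By Doob's and Chebyshev's inequalities, (a) has probability at most $C\mathcal D_I$, plus a Gaussian tail that decays faster than any exponential in $1/\tau$.

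Event (b) has probability at most $2\exp(-B^2/(2n\tau\|\mu^2/s^\circ\|))$. We choose $B$ so that this is at most $2e^{-\mathcal J_\mu(\lambda')/\tau}$.

For (c), put $y(x)=\Gamma_{t_0+\tau x}$, extended to $[0,n]$ if the block is shorter. This is a Brownian motion with variance parameter $\nu=\tau\mu(t_0)^2/s^\circ(t_0)$. Event (c) implies that $y$ lies in the closed set
$$\mathcal C_K=\Big\{y:\ \sup_{x\le n}\int_{(x-1)^+}^xe^{y(x')-y(x)}dx'\ge K\Big\},\qquad K=\frac1{\rho^4A\tau|\kappa(t_0)|}.$$
For $K>1$, every absolutely continuous $y\in\mathcal C_K$ has $\frac12\int_0^n\dot y^2\ge J(K)$. To see this, take a maximizing $x$, and apply the definition and monotonicity of $J$ to the reversed path $x'\mapsto y((x-x')^+)-y(x)$. Schilder's upper bound for closed sets (Dembo and Zeitouni, 1998, Theorem 5.2.3) therefore gives, for fixed $K>1$,
$$\limsup_{\nu\to0}\ \nu\log\bar P(y\in\mathcal C_K)\le-J(K).$$
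To make this uniform over blocks, consider any subsequence along which $t_0\to t_*$. If $\mu(t_*)\ne0$, then eventually $K\ge1/(\lambda'c_i|\mu(t_*)|)$, and the rate in $1/\tau$ is at least $\mathcal J_\mu(\lambda')$. If $\mu(t_*)=0$, then eventually $K\ge2$ while $\nu=o(\tau)$, so the rate is infinite. This proves (A.12).

**Step 5: conclusion.** The integrand in (A.11) is bounded in absolute value by
$$C(1+\Delta)\le C\big(\tau^{-1/2}+\tau^{1/2}\Delta^2\big).$$
By (A.12), extending the integral from $\varsigma$ to $t_1$ costs at most $C\sqrt\tau(\mathcal D_I+\omega_\tau)$.

Sum over the $O(1/\tau)$ blocks in (A.10), and average over the $n$ residues. Each time lies in $\mathcal O$ for a fraction $1/\rho$ of the residues, so
$$H\ge\bar E\int_0^T\big(f+\rho\,\chi\kappa(u-\hat u)\big)dt-C\sqrt\tau\Big(\mathcal D_0+\|d\|^2+\bar E\int_0^Te^2dt\Big)-\frac{C\omega_\tau}{\sqrt\tau}.$$
Add $1/\rho$ times this inequality to $1/n$ times (A.7). The weights sum to one. For small $\tau$, the positive term in $e^2$ absorbs the negative one. Comparing with (A.6), we find
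$$L-H\le C\big(\sqrt\tau+1/A\big)\big(\mathcal D_0+\|d\|^2\big)+C\omega_\tau/\sqrt\tau,$$
which is part (ii). ∎
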